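# A SHORT PROOF OF OUE'S EXPANSIONS FOR LOCAL PRINCIPAL COMPONENT ANALYSIS, IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a distribution on a $C^3$-submanifold of $\mathbb{R}^d$, restricted to a small ball of diameter $\delta$ on which its density lies between two positive constants. Oue (1996) expanded the leading eigenvectors and eigenvalues of its covariance matrix, and bounded the correction terms and the remaining eigenvalues by the curvature. These results are derived here from the two block rows of the eigenvalue equation and a comparison of traces. Examples show that two corrections are unavoidable: the eigenvector remainder depends on the eigenvalue gap, and the eigenvalue correction term must be replaced. For a Lipschitz density and the graph chart, the eigenvalue formula holds as printed. So does the eigenvector formula if, in addition, the rescaled gap is at least of order $\delta^2$.

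## 1. *Introduction*

Principal component analysis (PCA) of data from a small piece of a $k$-dimensional manifold produces $k$ large eigenvalues and $d-k$ small ones. The eigenvectors of the large eigenvalues estimate the tangent space, and curvature tilts them toward the normal space. The main result of Oue (1996), formulas (13), (14) and (17)–(20) of that paper, quantifies this effect. Its derivation uses the perturbation series of Wilkinson (1965) for the leading eigenpairs and Gerschgorin's theorem for the small eigenvalues.

Later expansions compute the covariance matrix by integration and then analyze its spectrum. See Singer and Wu (2012), Wu and Wu (2018) for a $C^5$ density, and Álvarez-Vizoso, Kirby and Peterson (2018) for the volume measure. Kaslovsky and Meyer (2014) bound the error of the tangent space by an invariant subspace theorem, and Lim, Oberhauser and Nanda (2021) by a transport argument. These works give explicit coefficients or finite-sample bounds, which are not my subject.

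In this paper I prove Oue's result without a perturbation series, an invariant subspace theorem, or a computation of moments. A comparison of traces locates the large and small eigenvalues together. The expansions can then be read from the eigenvalue equation. The proof covers every dimension, codimension and chart considered by Oue. His formulas (13) and (14) are false in that generality if read literally, so I prove corrected versions and give conditions under which the printed ones follow. His curvature bounds are obtained in stronger form.

The linear algebra has known antecedents. The Lemma of Section 3 is a summed form, with a cruder constant, of an inequality of Wielandt; see Eaton and Tyler (1991). Estimating an eigenvector one block row at a time is the method of Nakatsukasa (2018, Theorem 3.1). Graph coordinates and the cancellation of odd moments are standard in the works cited above. The contribution here is the short derivation and the corrected statement.

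## 2. *Covariance Matrix in a Small Ball*

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. Eigenvalues are listed in decreasing order. Every $O(\cdot)$ holds for all sufficiently small $\delta$, with a constant depending only on the manifold, the base point, the density and the chart. In particular, no constant depends on an eigenvalue gap.

Besides the spectral theorem, we use two standard consequences of the Courant–Fischer principle for symmetric matrices:

1. (Cauchy) The $i$th eigenvalue of a matrix is at least the $i$th eigenvalue of any principal submatrix.
2. (Weyl) Adding a symmetric matrix $F$ changes the $i$th eigenvalue by at most $\|F\|$.

### 2.1 The Manifold and Its Charts

Let $M$ be an imbedded $k$-dimensional $C^3$-submanifold of $\mathbb{R}^d$, $1\le k<d$. After a rigid motion, the base point is the origin and the tangent space there is $\mathbb{R}^k\times\{0\}$. These are Oue's $Q$-coordinates. Near the origin, $M$ is the graph of a $C^3$ function
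$$h(u)=q(u)+O(\|u\|^3),\qquad q(u)=\tfrac12h''(0)[u,u]\in\mathbb{R}^{d-k}.$$
The largest normal curvature at the origin, which is Oue's constant $K$, equals $\max_{\|u\|=1}2\|q(u)\|$.

By a *chart* we mean a $C^3$ local parameterization $\phi(v)=(\psi(v),h(\psi(v)))$ with $\psi(0)=0$ and $\psi'(0)=I$. Oue reduces an arbitrary parameterization to this form. By Taylor's theorem,
$$\phi(v)=\big(v+p(v),\,q(v)\big)+O(\|v\|^3),\qquad p(v)=\tfrac12\psi''(0)[v,v].\tag{1}$$
The factor $\frac12$, omitted in Oue's (7), is restored throughout. The *graph chart* is the one with $\psi(v)=v$.

### 2.2 Blocks of the Covariance Matrix

Let $P$ be a distribution with density $g$ with respect to the volume measure of $M$. We assume only that
$$0<g_-\le g\le g_+<\infty\quad\text{near the origin},\tag{2}$$
for constants $g_\pm$. Every positive continuous density qualifies.

Let $Y=(U,W)=\phi(V)$ have the law $P$ conditioned on $\|y\|<\delta/2$, where $U\in\mathbb{R}^k$ and $W=h(U)$. Let $\Sigma=\mathrm{Cov}(Y)$ have eigenvalues $\sigma_j$ and orthonormal eigenvectors $b_j$. Adding independent noise with covariance $\tau^2I$ to $Y$ adds $\tau^2$ to each $\sigma_j$ and leaves the $b_j$ unchanged, so noise is omitted until Section 4. Write
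$$\delta^{-2}\Sigma=\begin{bmatrix}A&C\\C^\top&D\end{bmatrix},\qquad A=\delta^{-2}\mathrm{Cov}(U),\tag{3}$$
and let $\alpha_1,\dots,\alpha_k$ be the eigenvalues of $A$.

As in Oue's paper, let $V^{(0)},V^{(1)},V^{(2)}$ be $V,p(V),q(V)$ with their means subtracted. Let
$$A^*=\delta^{-2}\mathrm{Cov}(V^{(0)}+V^{(1)})$$
have eigenvalues $\sigma_1^*,\dots,\sigma_k^*$ and orthonormal eigenvectors $a_1,\dots,a_k$. Put
$$m_i=\delta^{-3}E\big[(a_i^\top V^{(0)})V^{(2)}\big],\qquad F=A-A^*.$$
Thus $F$ is the error caused by truncating the chart, and $F=0$ in the graph chart.

We have $\|U\|<\delta/2$, $V=U+O(\delta^2)$ and $\|W\|\le K\delta^2/8+O(\delta^3)$. Together with (1) and the bilinearity of covariance, these give
$$F=O(\delta^2),\quad C=O(\delta),\quad C^\top a_i=\delta m_i+O(\delta^2),\quad \|D\|\le\operatorname{tr}D\le\frac{K^2\delta^2}{64}+O(\delta^3).\tag{4}$$

Clearly $A=O(1)$, and we also need a lower bound. The volume element of the graph is $\det(I+h'^\top h')^{1/2}=1+O(\|u\|^2)$. Hence $Z=U/\delta$ has density proportional to
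$$g(\delta z,h(\delta z))\,(1+O(\delta^2))\quad\text{on}\quad\{z:\|z\|^2+\delta^{-2}\|h(\delta z)\|^2<\tfrac14\}.\tag{5}$$
This set lies between the centered balls of radii $\frac12-O(\delta^2)$ and $\frac12$. By (2), the density of $Z$ is therefore at least a constant $\theta>0$ on $\|z\|\le\frac14$. For a unit vector $a$,
$$a^\top Aa\ge\theta\int_{\|z\|\le1/4}(a^\top z-a^\top EZ)^2\,dz\ge\theta\int_{\|z\|\le1/4}z_1^2\,dz.\tag{6}$$
So $\alpha_k$ is bounded away from zero, and by Weyl's inequality so is $\sigma_k^*$.

## 3. *Expansion of the Eigensystem*

In the present notation, Oue's (13) and (14) assert that, when $\sigma_i^*$ is simple,
$$b_i=\begin{pmatrix}a_i\\ \delta m_i/\sigma_i^*\end{pmatrix}+O(\delta^2),\tag{7}$$
$$\delta^{-2}\sigma_i=\sigma_i^*+\frac{\delta^3}{\sigma_i^*}\mathbf 1^\top m_i+O(\delta^4),\tag{8}$$
where $\mathbf 1=(1,\dots,1)^\top$. His (17)–(20) give
$$\|m_i\|\le K,\qquad|\mathbf 1^\top m_i|\le\sqrt{d-k}\,K,\qquad\delta^{-2}\sigma_j\le\sqrt{2k(d-k)}\,K\delta+O(\delta^2)\quad(j>k).\tag{9}$$

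The series behind (7) and (8) has the differences $\sigma_i^*-\sigma_j^*$ in its denominators, and these vary with $\delta$. To keep track of them, let $\Delta_i$ be the minimum of $1$ and the numbers $|\sigma_i^*-\sigma_j^*|$ with $j\le k$, $j\ne i$.

**Theorem.** *Let $M$ be of class $C^3$, assume (2), and fix any chart. Let $1\le i\le k$.*

*(a) If $\sigma_i^*$ is simple, then for a suitable sign of $b_i$,*
$$b_i=\begin{pmatrix}a_i\\ \delta m_i/\sigma_i^*\end{pmatrix}+O(\delta^2/\Delta_i),\tag{10}$$
$$\delta^{-2}\sigma_i=\sigma_i^*+a_i^\top Fa_i+\frac{\|C^\top a_i\|^2}{\sigma_i^*}+O(\delta^4/\Delta_i).\tag{11}$$

*(b) Whatever the multiplicities, $\delta^{-2}\sigma_i=\sigma_i^*+O(\delta^2)$, and the tangent space estimate $\mathrm{span}(b_1,\dots,b_k)$ has a basis whose $i$th vector is given by the right side of (7).*

*(c) The curvature bounds (9) hold for small $\delta$. More precisely,*
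$$\|m_i\|\le\frac K{16}(1+O(\delta)),\qquad\delta^{-2}\sum_{j>k}\sigma_j\le\frac{K^2\delta^2}{64}+O(\delta^3).\tag{12}$$

*(d) Suppose also that $g(y)=g(0)+O(\|y\|)$. Then $m_i=O(\delta)$, and (8) holds if and only if $\sigma_i^*=\alpha_i+O(\delta^4)$. In the graph chart, (8) therefore holds whatever the multiplicities, and the remainder in (10) improves to $O(\delta^2+\delta^4/\Delta_i)$.*

Thus (7) holds as printed whenever $\Delta_i$ is bounded below, as it is for every curve. Under (d), in the graph chart, a gap of order $\delta^2$ is enough.

The proof begins with the comparison of traces.

**Lemma.** *Let $S$ be any symmetric matrix partitioned as in (3), with eigenvalues $s_j$ and orthonormal eigenvectors $(u_j,w_j)$. Let $\alpha_i$ be the eigenvalues of $A$, put $\eta=\|C\|$, and suppose that $\mu=\alpha_k-\lambda_{\max}(D)>0$. Then $s_i\ge\alpha_i$ and $\|w_i\|\le\eta/\mu$ for $i\le k$, and*
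$$0\le\sum_{i\le k}(s_i-\alpha_i)=\operatorname{tr}D-\sum_{j>k}s_j\le2k\eta^2/\mu.\tag{13}$$

*Proof.* Cauchy's inequality gives $s_i\ge\alpha_i$, and the equality in (13) says that $\operatorname{tr}S=\operatorname{tr}A+\operatorname{tr}D$. By subtracting $\lambda_{\max}(D)I$ from $S$, we may assume $D\preceq0$ and $A\succeq\mu I$. For $i\le k$, the row $s_iw_i=C^\top u_i+Dw_i$ gives
$$\mu\|w_i\|^2\le s_i\|w_i\|^2\le w_i^\top C^\top u_i\le\eta\|w_i\|.$$
Hence $\|w_i\|\le\eta/\mu$, and
$$s_i=u_i^\top Au_i+2u_i^\top Cw_i+w_i^\top Dw_i\le u_i^\top Au_i+2\eta^2/\mu.$$
Sum over $i\le k$. Since $\sum_{j\le d}u_ju_j^\top=I$, we have $\sum_{i\le k}u_i^\top Au_i\le\sum_{j\le d}u_j^\top Au_j=\operatorname{tr}A$, and (13) follows. ∎

*Proof of the Theorem.* Apply the Lemma to $S=\delta^{-2}\Sigma$, so that $s_j=\delta^{-2}\sigma_j$ and $b_j=(u_j,w_j)$. By (4) and (6), $\mu$ is bounded away from zero. Put $\rho=\eta^2+\|F\|=O(\delta^2)$, and drop the index $i$. The Lemma and Weyl's inequality give
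$$w=O(\eta),\qquad s-\alpha=O(\eta^2),\qquad s-\sigma^*=O(\rho).\tag{14}$$
The two block rows of $Sb=sb$ now read
$$(A^*-\sigma^*I)u=(s-\sigma^*)u-Fu-Cw=O(\rho),\tag{15}$$
$$\sigma^*w-C^\top u=Dw-(s-\sigma^*)w=O(\delta^3).\tag{16}$$

(a) Write $u=ta+u'$ with $u'\perp a$, choosing the sign of $b$ so that $t\ge0$. The left side of (15) has norm at least $\Delta\|u'\|$, so $u'=O(\rho/\Delta)$. Also
$$0\le1-t\le1-t^2=\|u'\|^2+\|w\|^2\le\|u'\|+O(\rho).$$
Together with (16), this yields
$$u=a+O(\rho/\Delta),\qquad w=C^\top a/\sigma^*+O(\delta^3+\delta\rho/\Delta).\tag{17}$$
By (4), this proves (10), with the more precise remainder $O(\delta^2+\rho/\Delta)$.

Multiplication by $a^\top$ annihilates the left side of (15) and leaves
$$(s-\sigma^*)\,a^\top u=a^\top Fu+(C^\top a)^\top w.$$
Replace $u$ by $a$ and $w$ by $C^\top a/\sigma^*$. By (4), (14) and (17), each of the three terms changes by $O(\delta^4/\Delta)$. This proves (11).

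(b) The first claim is contained in (14). By (15), $u_i/\sigma_i^*=(A^*)^{-1}u_i+O(\delta^2)$, so (16) gives
$$w_i=C^\top(A^*)^{-1}u_i+O(\delta^3),\qquad i\le k.$$
The Gram matrix of $u_1,\dots,u_k$ is $I+O(\delta^2)$, because the $b_i$ are orthonormal and $w_i=O(\delta)$. Hence $\mathrm{span}(b_1,\dots,b_k)$ is the graph of a linear map $L=C^\top(A^*)^{-1}+O(\delta^3)$. By (4), the vectors $(a_i,La_i)$ form the required basis.

(c) The Cauchy–Schwarz inequality gives
$$\|m_i\|\le\delta^{-3}\big(E\|V\|^2\,E\|q(V)\|^2\big)^{1/2}\le\frac K2\Big(\frac12+O(\delta)\Big)^3.$$
By (13), $\sum_{j>k}s_j\le\operatorname{tr}D$, which is bounded in (4). This proves (12). The bounds (9) follow, since $|\mathbf 1^\top m_i|\le\sqrt{d-k}\,\|m_i\|$ and $\sigma_j\ge0$.

(d) By (5), the law of $Z$ is now within $O(\delta)$, in total variation, of the uniform law on $\|z\|<\frac12$. Under the uniform law, the odd function $z$ is uncorrelated with the even function $q(z)$. Consequently
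$$C=\delta\,\mathrm{Cov}(Z,q(Z))+O(\delta^2)=O(\delta^2).$$
By (4), $m_i=O(\delta)$, so (8) is equivalent to $s_i=\sigma_i^*+O(\delta^4)$. By (14), $s_i=\alpha_i+O(\delta^4)$, which gives the stated criterion. In the graph chart, $\sigma_i^*=\alpha_i$ and $\rho=\eta^2=O(\delta^4)$. The remainder found in (a) is then $O(\delta^2+\delta^4/\Delta_i)$. ∎

Three examples show why (7) and (8) had to be amended. Put $r=\delta/2$.

*Example 1: the gap cannot be omitted from (10).* Let $M=\mathbb{R}^2\times\{0\}\subset\mathbb{R}^3$, with $g$ proportional to $1+u_1u_2$ near the origin. Use the chart defined by $v=(u_1+u_1^3,u_2)$. Then $p=0$, $q=0$ and $m_i=0$. The averages of $u_1^2$, $u_1^4$ and $u_1^2u_2^2$ over the disk of radius $r$ are $r^2/4$, $r^4/8$ and $r^4/24$. Therefore
$$\mathrm{Cov}(U)=\frac{r^2}4I+\frac{r^4}{24}\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\mathrm{Cov}(V)=\frac{r^2}4I+\frac{r^4}{24}\begin{bmatrix}6&1\\1&0\end{bmatrix}+O(r^6).$$
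The eigenvalue $\sigma_1^*$ is simple, with $\Delta_1$ of order $\delta^2$. The vector $b_1$ is parallel to $(1,1,0)$, whereas the direction of $a_1$ tends to that of $(1,\sqrt{10}-3)$. So the error in (7) does not even tend to zero.

*Example 2: (8) can fail when the gap is not small.* Let $M=\mathbb{R}\times\{0\}\subset\mathbb{R}^2$, with $g$ constant near the origin and $v=u+u^3$. Then $m_1=0$ and $\Delta_1=1$. But $\mathrm{Var}(V)=\mathrm{Var}(U)+2r^4/5+r^6/7$, so
$$\delta^{-2}\sigma_1-\sigma_1^*=-\delta^2/40+O(\delta^4).$$
This is the term $a_1^\top Fa_1$ of (11).

*Example 3: continuity of $g$ does not suffice for (8), even in the graph chart.* Let $M$ be the parabola $h(u)=u^2$ in $\mathbb{R}^2$. Choose $g$ so that the coordinate $u$ has density proportional to $1+\mathrm{sgn}(u)|u|^{1/2}$ near zero. Then $U$ ranges over an interval $(-\ell,\ell)$ with $\ell\sim r$, and
$$\mathrm{Cov}(U,U^2)=\Big(\frac29-\frac2{15}\Big)\ell^{7/2}.$$
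So $m_1$ has exact order $\delta^{1/2}$, and $C=\delta m_1$. By (11), $\delta^{-2}\sigma_1-\sigma_1^*$ has exact order $\delta^3$, whereas (8) would make it $O(\delta^{7/2})$.

## 4. *The Statistic for Local Dimension*

Oue bases his dimension estimate on the asymptotic normality of the mean of the small sample eigenvalues. He obtains it from their joint limit law (Waternaux 1976), which requires distinct population eigenvalues. The Lemma gives the limit of the mean directly, for any multiplicities among the small eigenvalues. This use of a Wielandt-type inequality is due to Eaton and Tyler (1991).

Assume (2), and fix $\delta$ so small that $\sigma_k>\sigma_{k+1}$, as (6) and the Theorem permit. Let $X_1,\dots,X_N$ be independent copies of $X=Y+\varepsilon$. Here $\varepsilon$ is independent of $Y$, with mean zero, covariance $\tau^2I$ and finite fourth moments. Put $\gamma_j=\sigma_j+\tau^2$, and let $c_j$ be the eigenvalues of the sample covariance matrix. Denote their averages over $j>k$ by $\bar\gamma$ and $\bar c$. Finally, let $\xi=(b_j^\top(X-EX))_{j>k}$, and define $\xi_n$ from $X_n$ in the same way.

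Partition the sample covariance matrix, in the basis $b_1,\dots,b_d$, into blocks $\hat A,\hat C,\hat D$. The population matrix is diagonal in this basis. So $\hat C=O_p(N^{-1/2})$, and the number $\mu$ of the Lemma converges in probability to $\gamma_k-\gamma_{k+1}>0$. By (13),
$$(d-k)\bar c=\operatorname{tr}\hat D+O_p(N^{-1})=\frac1N\sum_{n=1}^N\|\xi_n\|^2+O_p(N^{-1}).$$
By the central limit theorem, $\sqrt N(\bar c-\bar\gamma)$ is asymptotically normal with mean zero and variance
$$\frac{\mathrm{Var}\,\|\xi\|^2}{(d-k)^2}=\frac{2\sum_j\gamma_j^2+\sum_j\kappa_4^j+\sum_{j\ne l}\kappa_{22}^{jl}}{(d-k)^2}.$$
Here $j,l>k$, and $\kappa_4^j$ and $\kappa_{22}^{jl}$ are the fourth-order cumulants of the uncorrelated components of $\xi$. This is Oue's variance (23), with the cumulants taken in principal axes and the double sum taken over $j\ne l$. No claim is made here about the test and the estimator that he builds on it.
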